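\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\rr}{\mathbb R}
\newcommand{\p}{\mathbb P}
\newcommand{\e}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bXk}{\tilde{\mathbf X}}
\newcommand{\Ph}{\hat P}
\newcommand{\cS}{\mathcal S}
\newcommand{\swap}{\textnormal{swap}}
\newcommand{\eqd}{\stackrel{d}{=}}
\DeclareMathOperator{\Cov}{Cov}

\title{Optimal Knockoff Sampling by Looking at the Response}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-X knockoffs are customarily drawn without looking at the response. Under this rule, an exact sampler for a general density needs exponentially many queries in the number of coordinates it changes, and the best quality attainable for non-Gaussian covariates is unknown in general. We show that the rule can be dropped with no loss of finite-sample validity, and that dropping it removes both difficulties. We construct a sampler that looks at the response, is exactly valid for every covariate distribution and every importance statistic, and makes $O(p)$ density queries per observation, where $p$ is the number of covariates. We also determine the quality that valid knockoffs can attain in large samples. The answer is an explicit convex region that refines the usual semidefinite bound, and with suitable inputs our sampler approaches every point of it. For bounded inputs, the sampler reaches its limiting quality once the sample size $n$ exceeds $p^2$ by a polylogarithmic factor. For graphical models of bounded degree, including the Ising model at any temperature, $n$ need only be polylogarithmic in $p$. The threshold $p^2$ is sharp up to logarithms. In the example that shows this, every knockoff filter that ignores the response makes $O(\log p)$ discoveries on average at every sample size, while ours finds nearly all of the $p/2$ signals.
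\end{abstract}

\section{Introduction}

A common goal in data analysis is to find out which of many covariates carry information about a response, while limiting the share of false reports. The knockoff filter \citep{barber2015,candes2018} does this by comparing each covariate with a synthetic copy. If the distribution of the covariates is known, the false discovery rate (FDR) is controlled in finite samples, whatever the model for the response and whatever statistic is used for the comparison.

The hard part is to produce the copies. They must be exchangeable with the originals, and they must differ from the originals enough to reveal a signal. \citet{bates2021} gave a general exact sampler, Metro, whose cost is exponential in the treewidth of the covariate distribution. They also identified two obstacles. First, a sampler that works for every density must make at least $2^k-1$ density queries to change $k$ coordinates of an observation. Second, their benchmark for quality is a semidefinite program (SDP) that involves only the covariance matrix, and they do not expect it to be attainable in general. This leaves open how good knockoffs can be, and whether good ones can be sampled quickly without structural assumptions.

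Both obstacles arise under the convention that knockoffs are drawn without the response. The proof of FDR control needs less than this, and the convention is costly. Suppose we wish to move the statistic $n^{-1/2}\sum_i X_{ij}Y_i$ by a constant amount. A sampler that cannot see $Y$ pushes the sum in random directions, so it must change order $n$ entries of column $j$. A sampler that sees $Y$ can make its changes push the same way, and order $\sqrt n$ entries are enough. If $n$ is much larger than $p^2$, all $p$ columns can be served while no observation has more than one coordinate changed. The difficulty is to do this for all columns at once and keep exact exchangeability.

\subsection{Our contribution}

We study knockoff samplers that may use the response, and obtain the following results.
\begin{enumerate}
\item {\bf An exact and fast sampler for every distribution.} The sampler uses only the full conditionals of the covariates, together with score functions chosen by the analyst. It is valid for every $n$, $p$ and response model (Theorem~\ref{thm:valid}). It makes $O(p)$ density queries per observation regardless of treewidth. We bound its distance from an ideal Gaussian construction in finite samples (Theorem~\ref{thm:eff}).

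\item {\bf Characterization of the attainable quality.} The quality of every valid sampler lies in an explicit convex region (Theorem~\ref{thm:region}). With suitable scores, our sampler approaches every point of this region (Theorem~\ref{thm:attain}). In particular, on any fixed finite family of marginal features, it matches in large samples every classical construction, including those of exponential cost. For the Ising model on a grid, near-optimality holds with $n$ polylogarithmic in $p$ (Corollary~\ref{coro:ising}).

\item {\bf A sharp sample size.} For an explicit binary distribution and a logistic response, knockoffs that ignore the response have vanishing power for every $n$. All valid knockoffs have vanishing power when $n=o(p^2/\log p)$. Our sampler has power tending to one when $n\ge p^2\log^c p$ (Theorem~\ref{thm:sep}).
\end{enumerate}
Validity holds for every importance statistic. The guarantees on quality concern features fixed before sampling, and they treat the scores as an input. Section~\ref{sec:disc} discusses these two restrictions.

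\subsection{Related literature}

Our starting point is \citet{bates2021}, from which we take the oracle model, the measure of quality and the SDP benchmark. Other exact samplers cover Gaussian vectors \citep{candes2018}, hidden Markov models \citep{sesia2019} and certain Bayesian networks \citep{gimenez2019}. \citet{huang2020} sample all rows jointly, as we do, in order to condition on a sufficient statistic. None of these methods uses the response. Approximate knockoffs apply more widely \citep{romano2020}, at a price in FDR that is bounded by \citet{barber2020}.

The closest idea is that of \citet{freestone2026}. They let part of the information in the response guide the construction of fixed-X knockoffs in a linear model, and they control a directional FDR. They note that their method does not easily adapt to the model-X setting with finite-sample guarantees, and they propose response-guided model-X knockoffs as a direction for future work. We give such a construction, by different means, and we borrow their word \emph{guided}.

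The first step of our sampler is the whitening of \citet{li2021}, who add Gaussian noise to an estimator to make its coordinates uncorrelated. GhostKnockoffs \citep{he2022,chen2024} similarly generate knockoff $Z$-scores without a knockoff matrix. These methods are exact under Gaussian assumptions. For non-Gaussian data, the guarantees for whitening and for Gaussian knockoffs are asymptotic \citep{li2021,fan2025}. Our sampler instead realizes the whitened statistic through an exactly exchangeable matrix. Its last step uses the Gaussian decoupling of \citet{hubbard1959}, which \citet{martens2010} used for parallel sampling, followed by a Metropolis--Hastings correction. Finally, \citet{spector2022} show that minimizing correlations need not maximize power. For this reason we describe the whole attainable region and do not optimize a single criterion.

\section{Characterizing knockoff quality}

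\subsection{Valid samplers}

Let $(X,Y)$ have law $P$, where $X\in\rr^p$ has a known law $\mu$. We observe $n$ independent copies, stored in an $n\times p$ matrix $\bX$ and a vector $\bY$. The rows of $\bX$ are $X_{i\cdot}$ and its columns are $X_{\cdot j}$. Variable $j$ is \emph{null} if $Y$ is independent of $X_j$ given $X_{-j}$. We write $Pf$ for $\e f(X,Y)$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

\begin{defi}[Valid sampler]\label{def:valid}
A sampler is a randomized map from $(\bX,\bY)$ to an $n\times p$ matrix $\bXk$. It is \emph{valid} for $\mu$ if, for every conditional law of $Y$ given $X$ and every null $j$,
\begin{equation}\label{eq:valid}
\big((\bX,\bXk)_{\swap(j)},\bY\big)\eqd\big((\bX,\bXk),\bY\big),
\end{equation}
where $\swap(j)$ exchanges the $j$th columns of the two matrices. A valid sampler is \emph{ordinary} if it does not use $\bY$.
\end{defi}

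Classical model-X knockoffs are ordinary in this sense, and \eqref{eq:valid} is the only property of theirs that the knockoff filter uses \citep[Section 3]{candes2018}. Indeed, let $W=W(\bX,\bXk,\bY)\in\rr^p$ be a \emph{flip-sign statistic}, meaning that $\swap(j)$ negates $W_j$ and fixes the other entries. By \eqref{eq:valid}, the signs of the nonzero null $W_j$ are independent fair coins given the magnitudes and the non-null signs. Consequently the knockoff+ rule has FDR at most $q$ \citep{barber2015}. This rule selects $\{j:W_j\ge t\}$ for the smallest positive $t\in\{|W_1|,\dots,|W_p|\}$ such that
\[
1+\#\{j:W_j\le -t\}\le q\,\#\{j:W_j\ge t\},
\]
and it selects nothing if there is no such $t$.

\subsection{Measuring knockoff quality}

Fix a marginal law for $Y$, and let $P_0$ be the joint law under which $X$ and $Y$ are independent. For each $j$, fix a vector of \emph{features} $g_j(x_j,y)\in\rr^r$ with mean zero and finite variance under $P_0$. Let $\Sigma$ be the covariance of $g=(g_1,\dots,g_p)$ under $P_0$, and put
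\[
U_j=\frac1{\sqrt n}\sum_{i=1}^n g_j(X_{ij},Y_i),\qquad
\tilde U_j=\frac1{\sqrt n}\sum_{i=1}^n g_j(\tilde X_{ij},Y_i),\qquad
T_j=U_j-\tilde U_j .
\]
Under $P_0$ every variable is null, so for a valid sampler
\begin{equation}\label{eq:Gamma}
\Cov(U,\tilde U)=\Gamma(S):=\begin{bmatrix}\Sigma&\Sigma-S\\ \Sigma-S&\Sigma\end{bmatrix},
\qquad \e[TT^\top]=2S,\qquad \e[TU^\top]=S,
\end{equation}
where $S\succeq0$ is block diagonal with $r\times r$ blocks $S_1,\dots,S_p$. We call $S$ the \emph{quality} of the sampler.

The main example is the \emph{linear feature} $g_j=x_jy$, with $X_j$ and $Y$ standardized. For a classical sampler, $S_j$ is then $1-\mathrm{cor}(X_j,\tilde X_j)$. Thus $p^{-1}\sum_j|1-S_j|$ is the mean absolute correlation of \citet{bates2021}, and their SDP bound comes from the constraint $0\preceq S\preceq2\Sigma$. Taking $r>1$ accommodates nonlinear effects, for instance through a spline basis in $x_j$.

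\subsection{The attainable region}

Fix versions $\mu_j(\cdot\mid x_{-j})$ of the full conditionals of $\mu$, and let $\Pi_j$ average over the $j$th coordinate:
\[
(\Pi_jf)(x,y)=\int f(x_{-j},z,y)\,\mu_j(dz\mid x_{-j}).
\]
Let $\cS$ be the set of symmetric block diagonal matrices $S$ for which there are $\eta_1,\dots,\eta_p\in L^2(P_0;\rr^r)$ such that, with $\eta=(\eta_1,\dots,\eta_p)$,
\begin{equation}\label{eq:region}
\Pi_j\eta_j=0\ \text{ a.s.},\qquad P_0(\eta_jg_j^\top)=S_j\quad(1\le j\le p),\qquad P_0(\eta\eta^\top)\preceq2S .
\end{equation}
These constraints are jointly convex in $(\eta,S)$, so $\cS$ is convex.

\begin{thm}[Limit on knockoff quality]\label{thm:region}
For every $\mu$ and every $n$, the quality of every valid sampler belongs to $\cS$.
\end{thm}

The proof is in Appendix~\ref{app:rest}, and the converse is Theorem~\ref{thm:attain}.

The region $\cS$ refines the SDP bound. Since $g_k$ does not involve $x_j$ for $k\neq j$, \eqref{eq:region} gives $P_0(\eta g^\top)=S$. Hence
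\[
0\preceq P_0\big[(g-\eta/2)(g-\eta/2)^\top\big]\preceq\Sigma-S/2 .
\]
The refinement can be strict. If $X_1$ is a function of the other covariates but is uncorrelated with them, then \eqref{eq:region} forces $S_1=0$, whereas the SDP for linear features does not.

For linear features the two regions agree whenever $\Sigma$ is invertible and every $\e[X_j\mid X_{-j}]$ is linear, because we may then take $\eta=S\Sigma^{-1}xy$. This covers the Gaussian and the multivariate $t$ distributions with finite variance.

\section{The guided knockoff sampler}

\subsection{Algorithm description}

Let $G$ be a graph on $\{1,\dots,p\}$. Let $N(j)$ and $B(j)$ be the sets of vertices within distance one and two of $j$; both contain $j$. We assume that $\mu_j(\cdot\mid x_{-j})$ depends only on the coordinates in $N(j)\setminus\{j\}$. The complete graph is always allowed, so this is no restriction on $\mu$. The sampler has two further inputs, both fixed before the data are seen.
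\begin{description}
\item[Scores.] Functions $\psi_j(x,y)\in\rr^r$ and constants $b_j>0$ such that $\psi_j$ depends on $x$ only through $x_{N(j)}$, and such that $|\psi_j|\le b_j$ and $\Pi_j\psi_j=0$ everywhere. We stack the scores into $\psi\in\rr^{pr}$. For bounded features, a simple choice is a multiple of the residual $g_j-\Pi_jg_j$.
\item[Working covariance.] A $pr\times pr$ matrix $\Omega$ with $0\preceq\Omega\prec I$, intended to approximate $P(\psi\psi^\top)$. We put $C=I-\Omega$.
\end{description}
For a matrix $\mathbf x$ and weights $\tau=(\tau_{ik})$, define $Z(\mathbf x),Z^\tau(\mathbf x)\in\rr^{pr}$ by their blocks
\[
Z_k(\mathbf x)=\frac1{\sqrt n}\sum_{i}\psi_k(x_{i\cdot},Y_i),\qquad
Z^\tau_k(\mathbf x)=\frac1{\sqrt n}\sum_{i}\tau_{ik}\,\psi_k(x_{i\cdot},Y_i).
\]
We omit the argument when it is $\bX$.

\begin{algo}[Guided knockoff sampling]\label{alg}\leavevmode
\begin{enumerate}
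\item \emph{Whiten.} Draw $\xi\sim\mathcal N(0,C)$. Set $V=Z+\xi$ and $w_j=V_j/|V_j|$.

\item \emph{Choose entries.} Draw independent exponential times $t_{ij}$ with rates
\[
\rho_{ij}=n^{-1/2}\,|V_j|\,\big(b_j+w_j\cdot\psi_j(X_{i\cdot},Y_i)\big).
\]
In each row $i$, start from $A_i=\emptyset$ and visit the indices $j$ with $t_{ij}<1$ in order of increasing time. Add $j$ to $A_i$ if $A_i$ does not yet meet $B(j)$. Then set
\[
\tau_{ik}=\min\big(\{1\}\cup\{t_{ij}:j\in A_i\cap B(k)\}\big).
\]

\item \emph{Propose.} If $j\notin A_i$, set $X^*_{ij}=X_{ij}$. If $j\in A_i$, draw $X^*_{ij}$ independently from
\[
\big(1-w_j\cdot\psi_j(X_{i,-j},z,Y_i)/b_j\big)\,\mu_j(dz\mid X_{i,-j}).
\]

\item \emph{Measure the asymmetry.} For $\sigma\in\{-1,1\}^p$, let $V^\sigma=(\sigma_jV_j)_j$. Let $\bX^\sigma$ have $j$th column $X_{\cdot j}$ if $\sigma_j=1$ and $X^*_{\cdot j}$ otherwise. Define
\[
H(\sigma)=-\tfrac12\big(V^\sigma-Z(\bX^\sigma)\big)^\top C^{-1}\big(V^\sigma-Z(\bX^\sigma)\big)-V^\sigma\cdot Z^\tau(\bX^\sigma).
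\]
Write $H(\sigma)=H_0+\theta\cdot\sigma+\frac12\sigma^\top K\sigma$, where $K$ is symmetric with zero diagonal.

\item \emph{Accept or reject.} Let $K_+=K+\|K\|I$. Draw $\zeta\sim\mathcal N(K_+^{1/2}\one,I)$ and set $a=\theta+K_+^{1/2}\zeta$. Accept each column $j$ independently with probability $\min(1,e^{-2a_j})$. Return $\tilde X_{\cdot j}=X^*_{\cdot j}$ if column $j$ is accepted, and $\tilde X_{\cdot j}=X_{\cdot j}$ otherwise.
\end{enumerate}
\end{algo}

Step 2 favors entries that agree with $V_j$, and Step 3 favors replacements that disagree with it. The measure in Step 3 is a probability because $|\psi_j|\le b_j$ and $\Pi_j\psi_j=0$. Together, the two steps attempt to reflect $V_j$ to $-V_j$.

Step 4 asserts that $H$ is quadratic, and this is what avoids a search over $2^p$ swaps. To see it, let $X_{i\cdot}^{[j]}$ be row $i$ with its $j$th entry replaced by $X^*_{ij}$, and put
\[
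d_{ij}=\psi(X_{i\cdot},Y_i)-\psi(X^{[j]}_{i\cdot},Y_i)\in\rr^{pr}.
\]
This vector vanishes unless $j\in A_i$, and it is supported on the blocks in $N(j)$. Let $d^\tau_{ij}$ be $d_{ij}$ with its $k$th block multiplied by $\tau_{ik}$. Define three $pr\times p$ matrices by their $j$th columns:
\[
\Delta_{\cdot j}=\frac1{2\sqrt n}\sum_id_{ij},\qquad
\Delta^\tau_{\cdot j}=\frac1{2\sqrt n}\sum_id^\tau_{ij},\qquad
M_{\cdot j}=(0,\dots,0,V_j,0,\dots,0).
\]
Distinct elements of $A_i$ are at distance at least three, so each $N(k)$ contains at most one of them. Therefore, with $u=\one-\sigma$,
\begin{equation}\label{eq:affine}
V^\sigma=V-Mu,\qquad Z(\bX^\sigma)=Z-\Delta u,\qquad Z^\tau(\bX^\sigma)=Z^\tau-\Delta^\tau u .
\end{equation}
The coefficients $\theta$ and $K$ now follow by matrix multiplication.

\subsection{Exact validity}

\begin{thm}[Validity of the guided sampler]\label{thm:valid}
Algorithm~\ref{alg} is valid for every $\mu$, every $n$, and every choice of scores and working covariance.
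\end{thm}

\begin{proof}
Let $j$ be null and condition on $\bY$ and on all columns of $\bX$ other than the $j$th. The entries $X_{ij}$ are then independent with laws $\mu_j(\cdot\mid X_{i,-j})$.

The state of the algorithm consists of $X_{\cdot j}$, $V$, the sets $A_i$, the pairs $(t_{ik},X^*_{ik})$ for $k\in A_i$, the vector $\zeta$, and the set of accepted columns. The \emph{flip} is the involution that exchanges $X_{\cdot j}$ with $X^*_{\cdot j}$, negates $V_j$ and $\zeta_j$, and fixes everything else. If column $j$ is accepted, the flip acts on $(\bX,\bXk)$ as $\swap(j)$. If it is rejected, $\swap(j)$ does nothing. So it is enough to show that the flip preserves the law of the state on the event that column $j$ is accepted.

As reference measure, use counting measure for the sets, Lebesgue measure for $V$, $\zeta$ and the times, $\mu_j(\cdot\mid X_{i,-j})$ for $X_{ij}$, and $\mu_k(\cdot\mid X_{i,-k})$ for $X^*_{ik}$. This measure is invariant under the flip. Indeed, if $j\notin A_i$, row $i$ is unchanged. If $j\in A_i$, then $X_{ij}$ and $X^*_{ij}$ have the same kernel, and $j\notin N(k)$ for every other $k\in A_i$.

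Step 2 returns a given admissible set $A_i$ with given times exactly when the clocks in $A_i$ show those times and $t_{ik}>\tau_{ik}$ for every $k\notin A_i$, apart from ties. Up to a constant, the density of the state before the acceptance decisions is therefore
\begin{multline*}
\prod_i\prod_{k\in A_i}|V_k|\big(b_k+w_k\cdot\psi_k(X_{i\cdot},Y_i)\big)\frac{b_k-w_k\cdot\psi_k(X^{[k]}_{i\cdot},Y_i)}{b_k\sqrt n}\\
\times\exp\Big(-\tfrac12(V-Z)^\top C^{-1}(V-Z)-\sum_{i,k}\tau_{ik}\rho_{ik}-\tfrac12|\zeta-K_+^{1/2}\one|^2\Big).
\end{multline*}
The first line is invariant under the flip: for $k=j$ its two score factors trade places, and for $k\ne j$ they do not change. Next,
\[
\sum_{i,k}\tau_{ik}\rho_{ik}=V\cdot Z^\tau+n^{-1/2}\sum_{i,k}\tau_{ik}b_k|V_k|,
\]
and the last sum is invariant. What remains of the exponent is
\[
H(\one)-\tfrac12|\zeta-K_+^{1/2}\one|^2=H_0-\tfrac12|\zeta|^2-\tfrac p2\|K\|+\sum_ka_k .
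\]
Let $F$ be the diagonal matrix that negates coordinate $j$. The flip replaces $H(\sigma)$ by $H(F\sigma)$. It therefore fixes $H_0$ and $\|K\|$, and it sends $\theta$, $K_+^{1/2}$ and $a$ to $F\theta$, $FK_+^{1/2}F$ and $Fa$. In particular, the acceptance probabilities of the columns $k\ne j$ are invariant.

The only factors left are $e^{a_j}$ and the probability of accepting column $j$. Their product is $e^{a_j}\min(1,e^{-2a_j})=e^{-|a_j|}$, which is invariant.
\end{proof}

\subsection{Efficiency}

Validity would be of no use if most columns were rejected. We next show that rejections are rare, and that $T_j$ is close to a linear function of $V_j$. The result holds for a general joint law $P$, so it covers non-null variables as well.

Let $Q_j$ be the law obtained from $P$ by redrawing $X_j$ from $\mu_j(\cdot\mid X_{-j})$, so that $Q_jf=P\Pi_jf$. The total variation distance $\kappa_j$ between $P$ and $Q_j$ measures the effect of variable $j$, and it vanishes if $j$ is null. Let $\Omega^*$ have blocks $\Omega^*_{jk}=P(\psi_j\psi_k^\top)$ for $k\in N(j)$ and zero blocks elsewhere. Let $D=\max_j|B(j)|$, and set
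\[
m=\begin{cases}p&\text{if $G$ is complete},\\ D^2&\text{otherwise},\end{cases}
\qquad
\delta=\frac m{\sqrt n}+\|\Omega-\Omega^*\|_\infty,
\qquad
\Theta_j=P(g_j\psi_j^\top).
\]
Here $\|\cdot\|_\infty$ is the largest absolute row sum.

\begin{thm}[Efficiency of the guided sampler]\label{thm:eff}
Let $L$ be an upper bound on $\log(8np)$, $r$ and $\|C^{-1}\|$, and on $b_j$, $\sqrt n\,b_j\kappa_j$, $P|g_j|^2$ and $Q_j|g_j|^2$ for all $j$. There is a universal constant $c$ such that, for every $j$,
\[
\p(\text{column $j$ is rejected})+\e\min\big(1,\,|T_j-2\Theta_jV_j|\big)\le L^c\,\delta^{1/4}.
\]
\end{thm}

The proof is in Appendix~\ref{app:eff}. Suppose that $\Omega=\Omega^*$, that $r$, $\|C^{-1}\|$, the scores and the features are bounded, and that each effect is at most $n^{-1/2}$ times a power of $\log(np)$. Then the bound tends to zero once $n$ exceeds $p^2$ by a sufficient polylogarithmic factor. If $G$ has bounded degree, it is enough that $n$ exceed a sufficient power of $\log p$. There is no limit on the number of non-null variables.

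The condition $\Omega=\Omega^*$ need not require any knowledge of the response model. If $Y\in\{-1,1\}$ and $\psi_j=y\phi_j(x)$, then $\Omega^*$ is determined by $\mu$.

\subsection{Cost in the oracle model}\label{subsec:cost}

In the oracle model of \citet{bates2021}, the sampler accesses $\mu$ by evaluating an unnormalized density $\Phi$. Take scores of the form $\psi_j=f_j-\Pi_jf_j$, where the $f_j$ are given bounded functions.

Suppose first that each covariate takes at most $k$ values. One value of $\psi_j$, together with the law in Step 3, then costs $k$ queries. In each row we evaluate all $p$ scores at $X_{i\cdot}$. For each $j\in A_i$ we also evaluate the scores indexed by $N(j)$ at $X^{[j]}_{i\cdot}$, and these index sets are disjoint. The total is at most $2kp$ queries per observation. The remaining work consists of sorting and linear algebra, and is polynomial in $n$, $p$ and $r$.

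Continuous covariates need no numerical integration. Fix an integer $l\geq1$. Define the \emph{cell} of $z\in[-l,l)$ to be $(z+2^{-l}\mathbb Z)\cap[-l,l)$, and let every other $z$ be its own cell. Replace $\mu_j$ by the conditional law of $X_j$ given $X_{-j}$ and the cell of $X_j$. This law is proportional to $\Phi$ on at most $k=l2^{l+1}$ points; if $\Phi$ vanishes on all of them, take the uniform law. Define $\Pi_j$ and $Q_j$ accordingly. The proof of Theorem~\ref{thm:valid} applies after conditioning also on the cells of column $j$, and the proof of Theorem~\ref{thm:eff} is unchanged. The sampler thus remains exact, with at most $2kp$ queries per observation.

This does not contradict the lower bound of \citet{bates2021}. When $G$ is complete, each row has at most one coordinate changed.

\section{Optimality}

\subsection{The whole region is attainable}

Call a sequence of joint laws with covariate law $\mu$ a \emph{local alternative} with parameter $h\in\rr^{pr}$ if the log likelihood ratio of the sample with respect to $P_0$ is $h\cdot U-\frac12h^\top\Sigma h+o_{P_0}(1)$. For linear features, the linear model $Y=n^{-1/2}h\cdot X+\mathcal N(0,1)$ is an example.

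\begin{thm}[Attaining the optimal quality]\label{thm:attain}
Let $\mu$ have finite support or a Lebesgue density. Let $S\in\cS$ and $\epsilon>0$. There are scores, a working covariance, an integer $k$ and a matrix $S'$ with $\|S'-S\|\le\epsilon$, none depending on $n$, such that Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item For every $n$, it is valid and makes at most $2kp$ queries per observation.
\item Its quality converges to $S'$ as $n\to\infty$.
\item Under every local alternative with parameter $h$, $(U,\tilde U)$ converges in law to
\begin{equation}\label{eq:limit}
\mathcal N\left(\Gamma(S')\begin{bmatrix}h\\0\end{bmatrix},\ \Gamma(S')\right).
\end{equation}
\end{enumerate}
If $\mu$ has finite support, $k$ is the largest number of values taken by a covariate.
\end{thm}

Theorems~\ref{thm:region} and~\ref{thm:attain} show that $\cS$ and the set of qualities of valid samplers, taken over all $n$, have the same closure. They also show that in large samples nothing is gained by making more than $O(p)$ queries per observation. For continuous covariates, the constant $k$ depends on $\mu$, the features, $S$ and $\epsilon$.

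The law \eqref{eq:limit} explains why $S$ governs power. By the central limit theorem and Le Cam's third lemma, it is also the limit for any classical row-by-row sampler of quality $S'$, such as Metro or Gaussian knockoffs. Every continuous statistic of $(U,\tilde U)$ therefore has the same limit under the two samplers. Examples are differences of marginal correlations, and the lasso with a positive definite $\Gamma(S')$ in place of the Gram matrix, as in \citet{chen2024}.

\subsection{Knockoffs for the Ising model}

Theorem~\ref{thm:attain} keeps $p$ fixed. For the motivating example of \citet{bates2021}, a similar conclusion holds uniformly in the dimension.

\begin{coro}[Near-optimal knockoffs on a grid]\label{coro:ising}
Let $\mu$ be an Ising model on a rectangular grid with $p\ge3$ sites, whose couplings and fields are at most $\beta_0$ in absolute value. Let $Y$ be uniform on $\{-1,1\}$ and let $g_j=x_jy$. For each $S\in\cS$ and $\epsilon>0$, Algorithm~\ref{alg} can be run with at most $4p$ queries per observation so that its quality $S^{(n)}$ satisfies
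\[
S^{(n)}_j\ge S_j-\epsilon\quad\text{for all but at most $\epsilon p$ sites } j,
\]
provided that $n\ge n_0(\beta_0,\epsilon)\log^cp$. Here $c$ is universal.
\end{coro}

No high-temperature condition is needed. For comparison, Metro without divide-and-conquer takes time exponential in the shorter side of the grid.

\subsection{How many observations are needed?}

One example shows both that the response must be used and that the threshold $p^2$ is correct. Let $p=2d$, with $d\ge3$ odd, and let $\mu$ be uniform on
\[
\mathcal X=\Big\{x\in\{-1,1\}^p:\ \Big|\sum_{l=1}^dx_{2l-1}x_{2l}\Big|=1\Big\}.
\]
Let $Y\in\{-1,1\}$ follow the logistic model
\[
\p(Y=y\mid X)=\frac1{1+e^{-y\,\beta\cdot X}},\qquad
\beta_j=\begin{cases}40\sqrt{(\log p)/n},&j\le d,\\0,&j>d.\end{cases}
\]
There are $p/2$ non-null variables. Let $\hat k$ be the number of variables selected by knockoff+ at a fixed level $q\in(0,1/2]$.

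\begin{thm}[Sharp sample size]\label{thm:sep}
There is a universal constant $c$ with the following properties.
\begin{enumerate}
\item For every $n$, every ordinary sampler and every flip-sign statistic, $\e\hat k\le c\log p$.
\item For every $n$, every valid sampler and every flip-sign statistic, $\e\hat k\le c\sqrt{n\log p}$.
\item Suppose that $p\to\infty$ and $n\ge p^2\log^cp$. Algorithm~\ref{alg}, with residual scores for the linear features and with $W_j=T_j$, selects a fraction of the non-null variables that tends to one in probability. It makes at most $4p$ queries per observation.
\end{enumerate}
\end{thm}

Parts 1 and 2 allow unlimited computation and full knowledge of $\beta$. By part 2, the power of every valid sampler vanishes when $n=o(p^2/\log p)$. The proofs for this section are in Appendix~\ref{app:rest}.

\section{Discussion}\label{sec:disc}

We have shown that a knockoff sampler can be exact, general and of optimal limiting quality while making linearly many density queries, if it is allowed to see the response. Its knockoffs agree with the original covariates in all but a vanishing fraction of entries. Low entrywise correlation is therefore not necessary for power.

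Three limitations remain. First, the optimality concerns statistics of features chosen before sampling. Other statistics, such as the usual lasso on $(\bX,\bXk)$, remain valid but carry no power guarantee. Second, the scores are a design input. Restricting $\eta$ in \eqref{eq:region} to the span of a finite dictionary gives a finite SDP, but we do not claim that optimal scores can be found quickly for every $\mu$. Third, Theorem~\ref{thm:eff} is informative only when $\sqrt n\,b_j\kappa_j$ is moderate. The score of a very strong signal should be scaled down, for instance on the basis of a separate pilot sample. It would be useful to have a sampler that makes this adjustment itself, and to study the method numerically, which we have not done.

\begin{thebibliography}{99}\small

\bibitem[Barber and Cand\`es(2015)]{barber2015}
R.~F. Barber and E.~J. Cand\`es. Controlling the false discovery rate via knockoffs. \emph{Annals of Statistics}, 43(5), 2015.

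\bibitem[Barber et~al.(2020)]{barber2020}
R.~F. Barber, E.~J. Cand\`es, and R.~J. Samworth. Robust inference with knockoffs. \emph{Annals of Statistics}, 48(3), 2020.

\bibitem[Bates et~al.(2021)]{bates2021}
S.~Bates, E.~Cand\`es, L.~Janson, and W.~Wang. Metropolized knockoff sampling. \emph{Journal of the American Statistical Association}, 116(535), 2021. arXiv:1903.00434.

\bibitem[Cand\`es et~al.(2018)]{candes2018}
E.~Cand\`es, Y.~Fan, L.~Janson, and J.~Lv. Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \emph{Journal of the Royal Statistical Society, Series B}, 80(3), 2018.

\bibitem[Chen et~al.(2024)]{chen2024}
Z.~Chen, Z.~He, B.~B. Chu, J.~Gu, T.~Morrison, C.~Sabatti, and E.~Cand\`es. Controlled variable selection from summary statistics only? A solution via GhostKnockoffs and penalized regression. arXiv:2402.12724, 2024.

\bibitem[Fan et~al.(2025)]{fan2025}
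Y.~Fan, L.~Gao, J.~Lv, and X.~Xu. Asymptotic FDR control with model-X knockoffs: is moments matching sufficient? arXiv:2502.05969, 2025.

\bibitem[Freestone et~al.(2026)]{freestone2026}
J.~Freestone, G.~Tarr, S.~Muller, and U.~Keich. Response-guided knockoffs for prespecified directional FDR control in linear models. arXiv:2608.29083, 2026.

\bibitem[Gimenez et~al.(2019)]{gimenez2019}
J.~R. Gimenez, A.~Ghorbani, and J.~Zou. Knockoffs for the mass: new feature importance statistics with false discovery guarantees. \emph{AISTATS}, 2019.

\bibitem[He et~al.(2022)]{he2022}
Z.~He et~al. GhostKnockoff inference empowers identification of putative causal variants in genome-wide association studies. \emph{Nature Communications}, 13, 2022.

\bibitem[Huang and Janson(2020)]{huang2020}
D.~Huang and L.~Janson. Relaxing the assumptions of knockoffs by conditioning. \emph{Annals of Statistics}, 48(5), 2020.

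\bibitem[Hubbard(1959)]{hubbard1959}
J.~Hubbard. Calculation of partition functions. \emph{Physical Review Letters}, 3, 1959.

\bibitem[Li and Fithian(2021)]{li2021}
X.~Li and W.~Fithian. Whiteout: when do fixed-X knockoffs fail? arXiv:2107.06388, 2021.

\bibitem[Martens and Sutskever(2010)]{martens2010}
J.~Martens and I.~Sutskever. Parallelizable sampling of Markov random fields. \emph{AISTATS}, 2010.

\bibitem[Romano et~al.(2020)]{romano2020}
Y.~Romano, M.~Sesia, and E.~Cand\`es. Deep knockoffs. \emph{Journal of the American Statistical Association}, 115(532), 2020.

\bibitem[Sesia et~al.(2019)]{sesia2019}
M.~Sesia, C.~Sabatti, and E.~J. Cand\`es. Gene hunting with hidden Markov model knockoffs. \emph{Biometrika}, 106(1), 2019.

\bibitem[Spector and Janson(2022)]{spector2022}
A.~Spector and L.~Janson. Powerful knockoffs via minimizing reconstructability. \emph{Annals of Statistics}, 50(1), 2022.

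\bibitem[Tropp(2015)]{tropp2015}
J.~A. Tropp. An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning}, 8(1--2), 2015.

\bibitem[van~der Vaart(1998)]{vdv1998}
A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:eff}}\label{app:eff}

In this appendix, $x\lesssim y$ and $x=O(y)$ mean that $|x|\le L^cy$ for a universal $c$. Since $L\ge2$, this absorbs numerical constants. We may assume that $\delta\le1$, and then $\|\Omega^*\|\le2$. Note that $D/\sqrt n\le\delta$ for every graph. We write $f^{(i)}=f(X_{i\cdot},Y_i)$ and $\Ph f=n^{-1}\sum_if^{(i)}$.

\subsection{A good event}

For a unit vector $w\in\rr^r$ and a real function $f(x,y)$, define
\[
R_j^wf=(b_j+w\cdot\psi_j)\Big(f-\Pi_j\big[(1-w\cdot\psi_j/b_j)f\big]\Big).
\]
We apply $R^w_j$ to vectors componentwise. Thus $n^{-1/2}|V_j|(R_j^{w_j}f)^{(i)}$ equals $\rho_{ij}$ times the expected decrease of $f$ when entry $(i,j)$ is redrawn in Step 3. We have $|R_j^wf|\le4b_j(|f|+\Pi_j|f|)$. Expanding in $w$ gives
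\begin{equation}\label{eq:poly}
\begin{aligned}
R_j^wf-2(w\cdot\psi_j)f={}&b_j(f-\Pi_jf)+w\cdot\big[\Pi_j(\psi_jf)-\psi_jf-\psi_j\Pi_jf\big]\\
&+b_j^{-1}(w\cdot\psi_j)\big(w\cdot\Pi_j(\psi_jf)\big).
\end{aligned}
\end{equation}
This polynomial in $w$ has at most $3r^2$ coefficients. Since $\Pi_j\psi_j=0$, each coefficient $F$ satisfies
\begin{equation}\label{eq:coef}
\Pi_jF=0,\qquad|F|\le2b_j(|f|+\Pi_j|f|).
\end{equation}

\begin{lemma}\label{lem:good}
There is an event $\mathcal E$, determined by $(\bX,\bY,\xi)$ and of probability at least $1-1/n$, on which the following hold for all $j,k$ and all unit vectors $w$:
\begin{gather}
|Z|_\infty+|V|_\infty+|C^{-1}\xi|_\infty+|\Omega^*C^{-1}\xi|_\infty\lesssim1,\qquad\max_i\rho_{ij}\lesssim b_j/\sqrt n,\label{eq:g1}\\
\Ph(\psi_k\psi_j^\top)=\Omega^*_{kj}+O(n^{-1/2}),\qquad
\Ph(R_j^w\psi_k)=2\Omega^*_{kj}w+O(n^{-1/2}).\label{eq:g2}
\end{gather}
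If $G$ is complete, then on $\mathcal E$ we also have, for all $z\in\rr^{pr}$,
\begin{equation}\label{eq:g3}
\Ph(z\cdot\psi)^2+b_j\,\Ph\,\Pi_j\big[(z\cdot\psi)^2\big]\lesssim|z|^2 .
\end{equation}
\end{lemma}

\begin{proof}
If $\Pi_jF=0$ and $|F|\lesssim b_j$, then $|PF|=|PF-Q_jF|\lesssim b_j\kappa_j\lesssim n^{-1/2}$. This applies to four families of functions:
\begin{itemize}
\item the components of $\psi_j$;
\item the entries of $\psi_k\psi_j^\top$ for $k\notin N(j)$;
\item the coefficients in \eqref{eq:poly}, when $f$ is a component of $\psi$;
\item the functions $b_j(ff'-\Pi_j(ff'))$, when $f$ and $f'$ are components of $\psi$.
\end{itemize}
In addition, the entries of $\psi_k\psi_j^\top-\Omega^*_{kj}$ for $k\in N(j)$ have mean zero. The number of all these functions is polynomial in $pr$. By Hoeffding's inequality, with probability at least $1-1/(2n)$, each of them has $|\Ph F|\lesssim n^{-1/2}$.

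The coordinates of $\xi$, $C^{-1}\xi$ and $\Omega^*C^{-1}\xi$ are centered Gaussians with variance $O(1)$. With probability at least $1-1/(2n)$, all of them are $O(1)$. This proves \eqref{eq:g1} and \eqref{eq:g2}.

For \eqref{eq:g3}, the matrices $\Ph(\psi\psi^\top)$ and $b_j\Ph\Pi_j(\psi\psi^\top)$ differ from $\Omega^*$ and $b_j\Omega^*$ by $O(n^{-1/2})$ in each entry. When $G$ is complete, they therefore differ by $O(p/\sqrt n)=O(1)$ in operator norm.
\end{proof}

\subsection{The main terms of $H$ cancel}

For $l\in\{0,1\}$ and $\lambda\ge0$, put $\alpha_l(\lambda)=\int_0^1t^le^{-\lambda t}\,dt$. Let $\lambda_0=n^{-1/2}\sum_jb_j|V_j|$. Set $\gamma=\alpha_1(\lambda_0)$ if $G$ is complete, and $\gamma=1/2$ otherwise. In both cases $|\gamma-1/2|\lesssim\delta$ on $\mathcal E$. Define the residuals
\[
E_1=\Delta-\Omega M,\qquad E_2=\Delta^\tau-\gamma\,\Omega M,\qquad e=Z^\tau-Z+\gamma\,\Omega V .
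\]

\begin{lemma}\label{lem:cancel}
With $u=\one-\sigma$, we have $H(\sigma)-H(\one)=\chi\cdot u+u^\top Ju$, where
\begin{align*}
\chi&=M^\top e-E_1^\top C^{-1}\xi+E_2^\top V,\\
J&=M^\top(E_1-E_2)-\tfrac12E_1^\top C^{-1}E_1+(\tfrac12-\gamma)M^\top\Omega M .
\end{align*}
\end{lemma}

\begin{proof}
By \eqref{eq:affine}, $V^\sigma-Z(\bX^\sigma)=\xi-(CM-E_1)u$. The first term of $H$ thus changes by
\[
u^\top M^\top\xi-u^\top E_1^\top C^{-1}\xi-\tfrac12u^\top M^\top(I-\Omega)Mu+u^\top M^\top E_1u-\tfrac12u^\top E_1^\top C^{-1}E_1u .
\]
The second term changes by
\[
u^\top M^\top Z^\tau+V^\top\Delta^\tau u-u^\top M^\top\Delta^\tau u
=u^\top M^\top(Z+e)+V^\top E_2u-\gamma u^\top M^\top\Omega Mu-u^\top M^\top E_2u .
\]
Since $Z+\xi=V$, the sum equals $\chi\cdot u+u^\top Ju$ plus
\[
u^\top M^\top V-\tfrac12|Mu|^2=\sum_j|V_j|^2\big(u_j-\tfrac12u_j^2\big).
\]
This last expression vanishes because $u_j\in\{0,2\}$.
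\end{proof}

\subsection{The residuals are small}

Let $\e'$ and $\p'$ denote expectation and probability given $(\bX,\bY,\xi)$. Under this conditioning, Steps 2 and 3 treat the rows independently.

\begin{lemma}\label{lem:resid}
On $\mathcal E$, for every $j$,
\[
\e'\|E_1\|+\e'\|E_2\|+\e'|e_j|+\e'\big|(E_1^\top C^{-1}\xi)_j\big|+\e'\big|(E_2^\top V)_j\big|\lesssim\delta^{1/2}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:g1}, replacing $\Omega$ with $\Omega^*$ in the definitions of $E_1$, $E_2$ and $e$ changes each of the five quantities by $O(\delta)$. We make this replacement. We first bound the fluctuations around the conditional means by $O(\delta^{1/2})$, and then bound the means by $O(\delta)$.

\paragraph{Fluctuations.} We claim that for every $z\in\rr^{pr}$,
\begin{equation}\label{eq:var}
\frac1n\sum_i\e'(z\cdot d_{ij})^2\lesssim\frac\delta D\sum_{k\in N(j)}|z_k|^2,
\end{equation}
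and that the same holds for $d^\tau_{ij}$. Recall that $d_{ij}=0$ unless $j\in A_i$, and that $\p'(j\in A_i)\le\rho_{ij}\lesssim b_j/\sqrt n$.

If $G$ is not complete, \eqref{eq:var} follows from $|d^\tau_{ij}|^2\le|d_{ij}|^2\lesssim D$ and $D/\sqrt n\le\delta/D$. Suppose that $G$ is complete, so that $D=p$. The proposal has density at most $2$ with respect to $\mu_j$. Hence the left side of \eqref{eq:var} is at most
\[
\max_i\rho_{ij}\cdot\Ph\big(2(z\cdot\psi)^2+4\Pi_j[(z\cdot\psi)^2]\big),
\]
which is $O(|z|^2/\sqrt n)$ by \eqref{eq:g3}. In this case $\tau_{ik}$ does not depend on $k$, so $|z\cdot d^\tau_{ij}|\le|z\cdot d_{ij}|$. The claim follows.

Taking $z=C^{-1}\xi$ and $z=V$ shows that $(E_1^\top C^{-1}\xi)_j$ and $(E_2^\top V)_j$ have conditional variance $O(\delta)$. So does each component of $e_j$, since
\[
\p'(\tau_{ij}\ne1)\le\sum_{l\in B(j)}\rho_{il}\lesssim D/\sqrt n .
\]

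For the operator norms we use the matrix Bernstein inequality \citep[Theorem 6.1.1]{tropp2015}. It states that if $\Xi_i$ are independent centered $n_1\times n_2$ matrices with $\|\Xi_i\|\le b$, and if $\sum_i\e\,\Xi_i\Xi_i^\top$ and $\sum_i\e\,\Xi_i^\top\Xi_i$ have norm at most $v$, then
\[
\e\Big\|\sum_i\Xi_i\Big\|\le\sqrt{2v\log(n_1+n_2)}+\tfrac13b\log(n_1+n_2).
\]
Write $\Delta=\sum_i\Delta^i$, where $\Delta^i$ has columns $d_{ij}/(2\sqrt n)$. These columns have disjoint supports. Hence $\|\Delta^i\|\lesssim\sqrt{D/n}\le\delta$, and $\sum_i\e'(\Delta^i)^\top\Delta^i$ is diagonal. Its entries are $O(\delta)$, as we see by summing \eqref{eq:var} over the coordinate vectors in the blocks $N(j)$. Summing \eqref{eq:var} over $j$ instead gives $\|\sum_i\e'\Delta^i(\Delta^i)^\top\|\lesssim\delta$. Therefore $\e'\|\Delta-\e'\Delta\|\lesssim\delta^{1/2}$. The same argument applies to $\Delta^\tau$.

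\paragraph{Means.} For $k\in N(j)$, write
\[
\p'(j\in A_i)=\rho_{ij}\,\alpha_{ij},\qquad\e'\big[\tau_{ik}1\{j\in A_i\}\big]=\rho_{ij}\,\alpha_{ijk}.
\]
When $\rho_{ij}=0$, the values of $\alpha_{ij}$ and $\alpha_{ijk}$ play no role and may be chosen to satisfy the estimates below. The $(k,j)$ blocks of the means are
\begin{equation}\label{eq:mean}
\e'\Delta_{kj}=\frac{|V_j|}{2n}\sum_i\alpha_{ij}(R_j^{w_j}\psi_k)^{(i)},\qquad
\e'\Delta^\tau_{kj}=\frac{|V_j|}{2n}\sum_i\alpha_{ijk}(R_j^{w_j}\psi_k)^{(i)} .
\end{equation}
By \eqref{eq:g2}, the same sum with all weights equal to one is $(\Omega^*M)_{kj}+O(n^{-1/2})$. For $k\notin N(j)$, the $(k,j)$ blocks of $\Delta$, $\Delta^\tau$ and $\Omega^*M$ all vanish.

\paragraph{Means when $G$ is not complete.} With probability $1-O(D/\sqrt n)$, no clock in $(B(j)\cup B(k))\setminus\{j\}$ rings before time $1$ in row $i$. This event is independent of $t_{ij}$. On it, $t_{ij}<1$ implies that $j\in A_i$ and $\tau_{ik}=t_{ij}$. Hence
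\[
\alpha_{ij}=1+O(D/\sqrt n),\qquad\alpha_{ijk}=\tfrac12+O(D/\sqrt n).
\]
So every entry of $\e'E_1$ and $\e'E_2$ is $O(D/\sqrt n)$. Each row and column has at most $rD$ nonzero entries, so all absolute row and column sums are $O(\delta)$. Together with \eqref{eq:g1}, this bounds the four means that involve $E_1$ or $E_2$.

It remains to treat $e_k$. We have
\[
\Big|1-\tau_{ik}-\sum_{j\in B(k)}(1-t_{ij})_+\Big|\le\sum_{j\in B(k)}\ \sum_{l\in(B(j)\cup B(k))\setminus\{j\}}1\{t_{ij}<1,\ t_{il}<1\}.
\]
To verify this, suppose that some $j\in B(k)$ has $t_{ij}<1$ and has no such companion $l$. Then $j\in A_i$, it is the only clock in $B(k)$ that rings, and the left side is zero. Otherwise, the right side is at least the number of clocks in $B(k)$ that ring, and this number bounds the left side.

Taking expectations gives $1-\e'\tau_{ik}=\frac12\sum_{j\in B(k)}\rho_{ij}+O(D^2/n)$. By \eqref{eq:g1} and \eqref{eq:g2},
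\[
\e'(Z_k-Z^\tau_k)=\frac12\sum_{j\in B(k)}\Big(b_j|V_j|\,\Ph\psi_k+\Ph(\psi_k\psi_j^\top)V_j\Big)+O(D^2/\sqrt n)
=\frac12(\Omega^*V)_k+O(\delta),
\]
where we used $\Ph\psi_k=Z_k/\sqrt n$. Thus $\e'e_k=O(\delta)$.

\paragraph{Means when $G$ is complete.} Only the first clock in each row can enter $A_i$. The total rate in row $i$ is
\[
\lambda_i=\sum_j\rho_{ij}=\lambda_0+n^{-1/2}\,V\cdot\psi^{(i)},\qquad\lambda_0\lesssim\delta .
\]
We therefore have the exact formulas $\alpha_{ij}=\e'\tau_{ik}=\alpha_0(\lambda_i)$ and $\alpha_{ijk}=\alpha_1(\lambda_i)$. The functions $\alpha_0$ and $\alpha_1$ are $1$-Lipschitz. For a unit vector $z$, the Cauchy--Schwarz inequality and \eqref{eq:g3} give
\[
\Big|\frac1n\sum_i\big(\alpha_l(\lambda_i)-\alpha_l(\lambda_0)\big)\big(R_j^{w_j}(z\cdot\psi)\big)^{(i)}\Big|
\le\Big(\frac{\Ph(V\cdot\psi)^2}n\Big)^{1/2}\Big(\Ph\big(R_j^{w_j}(z\cdot\psi)\big)^2\Big)^{1/2}\lesssim\sqrt{\frac pn}.
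\]
By \eqref{eq:mean}, every column of the two matrices
\[
\e'\Delta-\alpha_0(\lambda_0)\Omega^*M\qquad\text{and}\qquad\e'\Delta^\tau-\gamma\,\Omega^*M
\]
has Euclidean norm $O(\sqrt{p/n})$. Their operator norms are thus $O(p/\sqrt n)=O(\delta)$. So are the inner products of their columns with $C^{-1}\xi$ and $V$, since these vectors have norm $O(\sqrt p)$.

The second matrix is $\e'E_2$. The first differs from $\e'E_1$ by $(\alpha_0(\lambda_0)-1)\Omega^*M$. This term has operator norm $O(\delta)$. It contributes $O(\delta)$ to $(E_1^\top C^{-1}\xi)_j$, because $|\Omega^*C^{-1}\xi|_\infty\lesssim1$.

Finally, $\alpha_0'=-\alpha_1$ and $|\alpha_0''|\le1$. Taylor expansion at $\lambda_0$ gives
\begin{align*}
\e'(Z_k-Z^\tau_k)&=\frac1{\sqrt n}\sum_i\big(1-\alpha_0(\lambda_i)\big)\psi_k^{(i)}\\
&=\big(1-\alpha_0(\lambda_0)\big)Z_k+\gamma\,\Ph(\psi_k\psi^\top)V+O\big(n^{-1/2}\Ph(V\cdot\psi)^2\big)\\
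&=\gamma(\Omega^*V)_k+O(\delta).
\end{align*}
Thus $\e'e_k=O(\delta)$ in this case too.
\end{proof}

\subsection{Conclusion of the proof}

\paragraph{Rejections.} By Lemma~\ref{lem:cancel}, $K$ is the off-diagonal part of $J+J^\top$, so $\|K\|\le4\|J\|$. Evaluating $H(\sigma)-H(\one)$ at the point where only $\sigma_j$ is negative gives $(\theta+K\one)_j=-\chi_j-2J_{jj}$. Given the first four steps,
\[
a_j\sim\mathcal N\big(-\chi_j-2J_{jj}+\|K\|,\ \|K\|\big).
\]
Given $a_j$, the rejection probability is at most $\min(1,2|a_j|)$. Given the first four steps, it is therefore $O(|\chi_j|+\|J\|^{1/2})$. On $\mathcal E$,
\[
\|J\|^{1/2}\lesssim\|E_1\|^{1/2}+\|E_2\|^{1/2}+\|E_1\|+\delta^{1/2}.
\]
By Lemma~\ref{lem:resid} and Jensen's inequality, column $j$ is rejected with probability $O(\delta^{1/4})+\p(\mathcal E^c)=O(\delta^{1/4})$.

\paragraph{Contrasts.} Let $f$ be a component of $g_j$. If column $j$ is accepted, the corresponding component of $T_j$ is
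\[
T^*=n^{-1/2}\sum_i\big(f(X_{ij},Y_i)-f(X^*_{ij},Y_i)\big).
\]
On $\mathcal E$, its conditional variance is $O(n^{-1/2})\,\Ph(f^2+\Pi_j[f^2])$. For both kinds of graph we found that $\alpha_{ij}=1+O(\delta)$, so
\[
\e'T^*=\frac{|V_j|}n\sum_i\alpha_{ij}(R_j^{w_j}f)^{(i)}=|V_j|\,\Ph R_j^{w_j}f+O(\delta)\,\Ph(|f|+\Pi_j|f|).
\]
Both $\Ph(f^2+\Pi_j[f^2])$ and $\Ph(|f|+\Pi_j|f|)$ have expectation $O(1)$.

Now let $F$ be a coefficient in \eqref{eq:poly}. By \eqref{eq:coef}, $Q_jF=0$ and $PF^2+Q_jF^2\lesssim b_j^2$. The Cauchy--Schwarz inequality for the measure $|P-Q_j|$ gives
\[
|PF|\le(2\kappa_j)^{1/2}(PF^2+Q_jF^2)^{1/2}\lesssim n^{-1/4}.
\]
Moreover, $\e|\Ph F-PF|$ and $\e|\Ph(\psi_jf)-P(\psi_jf)|$ are $O(n^{-1/2})$. Combining these estimates through \eqref{eq:poly},
\[
\e\Big[1_{\mathcal E}\,\big|T^*-2V_j\cdot P(\psi_jf)\big|\Big]\lesssim n^{-1/4}+\delta\lesssim\delta^{1/2}.
\]
We sum over the $r$ components and add the probabilities of $\mathcal E^c$ and of rejection. This proves Theorem~\ref{thm:eff}.\qed

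\section{Remaining proofs}\label{app:rest}

\subsection{Proof of Theorem~\ref{thm:region}}

We work under $P_0$ and use the H\'ajek projection of $T$ \citep[Chapter 11]{vdv1998}. Define
\[
\eta_j(x,y)=\frac1{\sqrt n}\sum_i\e[T_j\mid X_{i\cdot}=x,\ Y_i=y].
\]
The map $\swap(j)$ negates $T_j$ and fixes $(X_{i,-j},Y_i)$. Hence $\e[T_j\mid X_{i,-j},Y_i]=0$, and so $\Pi_j\eta_j=0$ almost surely.

For a centered $f\in L^2(P_0)$, put $F=n^{-1/2}\sum_if(X_{i\cdot},Y_i)$. Then $\e[TF]=P_0(\eta f)$ and $\e F^2=P_0f^2$. Taking $f$ to be a component of $g_j$ and using \eqref{eq:Gamma} gives $P_0(\eta_jg_j^\top)=S_j$. Taking $f=z\cdot\eta$ gives
\[
P_0f^2=\e[(z\cdot T)F]\le(2z^\top Sz)^{1/2}(P_0f^2)^{1/2}.
\]
Hence $P_0(\eta\eta^\top)\preceq2S$.\qed

\subsection{Proof of Theorem~\ref{thm:attain}}

Take $\eta$ as in \eqref{eq:region} and fix $\vartheta\in(0,1)$. Let $\eta^\circ_j=\sqrt\vartheta\,\big((2S_j)^\dagger\big)^{1/2}\eta_j$, where $\dagger$ denotes the pseudoinverse. Then
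\[
\Pi_j\eta_j^\circ=0,\qquad P_0(\eta^\circ\eta^{\circ\top})\preceq\vartheta I,\qquad P_0(g_j\eta_j^{\circ\top})=(\vartheta S_j/2)^{1/2}.
\]

We first show that $\eta^\circ_j$ is an $L^2$ limit of scores of the kind used in Section~\ref{subsec:cost}. Let $f_j$ be bounded and close to $\eta_j^\circ$. Since $\Pi_j$ is an orthogonal projection in $L^2(P_0)$, the function $f_j-\Pi_jf_j$ is at least as close. This settles the case of finite support.

If $\mu$ has a density, let $\Pi_j^l$ be the operator for cells of level $l$. The cells grow with $l$, so $\Pi_j^lf_j$ is a bounded reverse martingale. It converges almost surely and in $L^2$ to its componentwise upper limit $\bar f$. Two points that differ by a dyadic rational share a cell for all large $l$, so $\bar f$ is invariant under dyadic shifts of $x_j$. A measurable function of $x_j$ with this invariance is constant almost everywhere. Thus $\bar f$ is almost surely a function of $(X_{-j},Y)$, which forces $\bar f=\Pi_jf_j$. Hence $f_j-\Pi^l_jf_j$ is the required approximation for large $l$.

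Choose such scores $\psi_j$, take $G$ complete, and put $\Omega=P_0(\psi\psi^\top)$. Let $\Theta_j=P_0(g_j\psi_j^\top)$ and $S_j'=2\Theta_j\Theta_j^\top$. If $\vartheta$ is close enough to one and the approximations are then made accurate enough, we have $\Omega\prec I$ and $\|S'-S\|\le\epsilon$. Part 1 follows from Theorem~\ref{thm:valid} and Section~\ref{subsec:cost}.

Under $P_0$, Theorem~\ref{thm:eff} applies with $\kappa_j=0$, $\delta=p/\sqrt n$ and $L$ of order $\log n$. So $T_j-2\Theta_jV_j\to0$ in probability. By the central limit theorem, $(U,V)$ converges to a centered Gaussian vector with
\[
\Cov(U)=\Sigma,\qquad\Cov(V)=\Omega+C=I,\qquad\Cov(U_k,V_j)=\Theta_j1\{k=j\}.
\]
In the limit, $\Cov(T)=2S'$ and $\Cov(U,T)=S'$. Therefore $(U,\tilde U)=(U,U-T)$ converges to $\mathcal N(0,\Gamma(S'))$.

The variables $|U|^2$ are uniformly integrable, since they converge in law and have the same mean as their limit. Also $\tilde U\eqd U$ by validity. So the second moments converge, which proves part 2.

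The sampler uses the same kernel under $P_0$ and under a local alternative, so including $\bXk$ does not change the likelihood ratio. Le Cam's third lemma \citep[Example 6.7]{vdv1998} says that the Gaussian limit is then shifted by its covariance with the limit of $h\cdot U$. This shift is the mean in \eqref{eq:limit}, which proves part 3.\qed

\subsection{Proof of Corollary~\ref{coro:ising}}

We may assume that $\epsilon<1$. Take $\eta$ as in \eqref{eq:region}. Set $\phi_j(x)=\e[Y\eta_j(x,Y)]/\sqrt{2S_j}$, or $\phi_j=0$ if $S_j=0$. Then
\[
\Pi_j\phi_j=0,\qquad\e[\phi_jX_j]=\sqrt{S_j/2},\qquad\e[\phi\phi^\top]\preceq I .
\]
Let $l=\lceil2/\epsilon\rceil$, and remove every $l$th row and every $l$th column of the grid. At most $\epsilon p$ sites are removed. The rest splits into blocks $\Lambda$ of at most $l^2$ sites. Let $\bar\Lambda$ consist of $\Lambda$ and its grid neighbors. Put $\bar\phi_j=\e[\phi_j\mid X_{\bar\Lambda}]$ for $j\in\Lambda$, and $\bar\phi_j=0$ at removed sites.

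For $j\in\Lambda$, the Markov property gives $\Pi_j\bar\phi_j=\e[\phi_j\mid X_{\bar\Lambda\setminus\{j\}}]=0$. Also $\e[\bar\phi_jX_j]=\sqrt{S_j/2}$. If $j$ and $k$ lie in different blocks, then $\bar\phi_k$ does not involve $x_j$, so $\e[\bar\phi_j\bar\phi_k]=0$. Applying Jensen's inequality within each block, we obtain $\e[\bar\phi\bar\phi^\top]\preceq I$. Every configuration of $\bar\Lambda$ has probability bounded below in terms of $\beta_0$ and $l$. Hence $|\bar\phi_j|$ is bounded in terms of $\beta_0$ and $l$.

Let $G$ be the grid together with edges from each $j\in\Lambda$ to all other sites of $\bar\Lambda$. Then $D$ is bounded in terms of $l$. Take $\vartheta=1-\epsilon/4$, $\psi_j=\sqrt\vartheta\,y\bar\phi_j(x)$ and $\Omega=\vartheta\,\e[\bar\phi\bar\phi^\top]=\Omega^*$. For every site that was not removed, Theorem~\ref{thm:eff} gives
\[
\e\min\big(1,\,|T_j-\sqrt{2\vartheta S_j}\,V_j|\big)\le c_1(\beta_0,\epsilon)\log^c(8np)\,n^{-1/8}.
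\]
Here $\e V_j^2=1$, and $\e V_j^4$ is bounded in terms of $\beta_0$ and $\epsilon$. Both $U_j$ and $\tilde U_j$ are distributed as normalized sums of independent signs, so $\e T_j^4\le48$. Also $S_j\le2$.

Since the fourth moments are bounded, closeness in probability implies closeness in $L^2$. Hence $|\frac12\e T_j^2-\vartheta S_j|\le\epsilon/2$ once $n\ge n_0(\beta_0,\epsilon)\log^{c'}p$, for a universal $c'$. Finally, $\vartheta S_j\ge S_j-\epsilon/2$.\qed

\subsection{Proof of Theorem~\ref{thm:sep}}

Write $h=40\sqrt{\log p}$, so that $|\beta_j|\le h/\sqrt n$.

\paragraph{Parts 1 and 2.} Let $\mathcal K_{\mathbf y}(d\tilde{\mathbf x}\mid\mathbf x)$ be the kernel of a valid sampler. Apply \eqref{eq:valid} with $Y$ uniform and independent of $X$. This shows that, for each $\mathbf y\in\{-1,1\}^n$, the measure $\mu^{\otimes n}(d\mathbf x)\mathcal K_{\mathbf y}(d\tilde{\mathbf x}\mid\mathbf x)$ is invariant under all swaps. For $A\subseteq\{1,\dots,p\}$, let $\bX^A$ be $\bX$ with the columns in $A$ taken from $\bXk$. Almost surely, every row of every $\bX^A$ lies in $\mathcal X$.

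Suppose a row of $\bXk$ differed from the same row of $\bX$ in two different pairs $\{2l-1,2l\}$. Swapping one such coordinate from each pair, separately and together, would give the two products all four sign patterns. The sum defining $\mathcal X$ would then take three values, which is impossible. So each row has at most two entries changed, and
\begin{equation}\label{eq:logit}
|\beta\cdot(X_{i\cdot}-X^A_{i\cdot})|\le4h/\sqrt n .
\end{equation}

Let $\p$ be the law of $(\bX,\bXk,\bY)$ in the logistic model, and let $\bar\p$ be its average over the $2^p$ swaps. Write $\ell(\bY\mid\bX)$ for the logistic likelihood. By the invariance above and Jensen's inequality,
\[
\mathrm{KL}(\p\,\|\,\bar\p)=\e\log\frac{\ell(\bY\mid\bX)}{2^{-p}\sum_A\ell(\bY\mid\bX^A)}\le2^{-p}\sum_A\e\log\frac{\ell(\bY\mid\bX)}{\ell(\bY\mid\bX^A)} .
\]
The function $t\mapsto\log(1+e^t)$ is $1$-Lipschitz, so \eqref{eq:logit} bounds the right side by $4h\sqrt n$.

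For an ordinary sampler, $\bY$ has law $\ell(\cdot\mid\bX)$ given $(\bX,\bXk)$. Each term on the right is then the expectation of a sum of $n$ Bernoulli divergences. The second derivative of $\log(1+e^t)$ is at most $1/4$, so each divergence is at most $\frac18(4h/\sqrt n)^2$. The bound improves to $2h^2$.

Under $\bar\p$, the signs of all nonzero $W_j$ are independent fair coins given the magnitudes. Reveal them in order of decreasing magnitude, breaking ties by index. The running product of the factors $1+\frac12\mathrm{sign}(W_j)$ is a nonnegative martingale with mean one. If $\hat k\ge1$, then at the knockoff+ threshold there are $\hat k$ positive signs and at most $\hat k/2$ negative ones. The product is then at least $(9/8)^{\hat k/2}$.

By the maximal inequality, $\bar\p(\hat k\ge k)\le(8/9)^{k/2}$. Since $\frac1{20}<\frac12\log\frac98$, the expectation $\bar\e\,e^{\hat k/20}$ is bounded by a universal constant. The Donsker--Varadhan inequality gives
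\[
\e\hat k\le20\Big(\mathrm{KL}(\p\,\|\,\bar\p)+\log\bar\e\,e^{\hat k/20}\Big),
\]
and parts 1 and 2 follow.

\paragraph{Part 3.} Let $F_j$ be the event that the products of the $d-1$ pairs not containing $j$ sum to zero. On $F_j$, the pair containing $j$ is conditionally uniform on $\{-1,1\}^2$. Off $F_j$, the value of $X_j$ is determined by $X_{-j}$. On $\mathcal X$, the residual score is therefore $\psi_j=yx_j1_{F_j}$. We use this formula everywhere, with $b_j=1$ and $G$ complete.

The event $F_j$ says that the product of the pair containing $j$ has the majority sign. Its probability is thus $\pi=(d+1)/(2d)\in(1/2,2/3]$. The two scores of one pair are orthogonal by conditional uniformity. Scores of different pairs are orthogonal because negating both coordinates of a pair preserves $\mu$ and every $F_j$. Since $Y^2=1$, we have $\Omega^*=\pi I$ and $\Theta_j=\pi$. We take $\Omega=\Omega^*$.

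Changing $x_j$ changes $\p(Y=1\mid X=x)$ by at most $\beta_j/2$, so $\kappa_j\le h/\sqrt n$. Theorem~\ref{thm:eff} therefore applies with $\delta=p/\sqrt n$ and $L$ of order $\log(np)$. If $n\ge p^2\log^cp$ with $c$ large enough, its bound tends to zero. Hence $|T_j-2\pi V_j|<1$ for all but $o_\p(p)$ indices.

Next,
\[
\e V_j=\sqrt n\,\e\big[X_j1_{F_j}\tanh(\beta\cdot X/2)\big].
\]
This is zero for null $j$. Since $\max_x|\beta\cdot x|\to0$, averaging over $X_j$ shows that for non-null $j$ it equals $(1+o(1))\pi h/2$, uniformly in $j$. For large $p$ this is at least $8\sqrt{\log p}$.

Each $V_j-\e V_j$ is sub-Gaussian with variance proxy at most $2$. With probability tending to one, all of them are at most $3\sqrt{\log p}$ in absolute value. On this event $V_j\ge5\sqrt{\log p}$ for every non-null $j$, and $|V_j|\le3\sqrt{\log p}$ for every null $j$.

Let $t=8\pi\sqrt{\log p}$. All but $o_\p(p)$ of the $p/2$ non-null variables have $T_j\ge t$, and only $o_\p(p)$ variables have $T_j\le-t$. With probability tending to one, the knockoff+ condition holds at $t$, and then every $j$ with $T_j\ge t$ is selected. The query count is that of Section~\ref{subsec:cost} with $k=2$.\qed

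\end{document}
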